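# Regret and Cold Start in Collaborative Filtering When Items Serve One User at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online recommendation model of Bresler and Karzand, a user rates one item per time-step, while an item may be rated by all $N$ users at once. We ask what happens when this asymmetry is removed, so that each item serves one user at a time. We determine the optimal regret up to subpolynomial factors, for every time horizon $T$ and all numbers $q_U,q_I$ of user and item types that are at least logarithmic. If $q_U,q_I\le N$, the constraint has the same effect as lengthening the horizon from $T$ to $T+N$, until regret becomes linear in $T$. The cold start time is about $\sqrt{q_U}$ with user structure only and $\sqrt{q_I}$ with item structure only. With both structures it is about $1+\sqrt{q_Uq_I/N}$, which can be polynomially smaller than either. The lower bounds hold for all adaptive algorithms. Our bounds extend to items that serve $c$ users at a time, and they are tight for every $c$ when only one structure is present.

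## 1 Introduction

A film can be streamed to everyone at once, but a library book, a rental home or a tutor serves one person at a time. A system that recommends such items must learn about its users without ever showing them all the same thing.

Bresler and Karzand [1] study online collaborative filtering (CF) in a model where users and items have hidden types and no item is recommended twice to the same user. They give a user-user algorithm and an item-item algorithm, each nearly optimal when only its own kind of structure is present. They attribute the difference between the two algorithms to an asymmetry of the model: in one time-step, an item can collect many ratings but a user can give only one. Both algorithms rely on this asymmetry, since both show certain items to the entire population in a single step. Karzand and Bresler [2] later found the optimal regret with both structures present, up to logarithmic factors.

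We ask how much the asymmetry is worth. Give every item a *capacity* $c$, the number of users it can serve in one time-step. The model of [1, 2] is $c=N$. When $c=1$, each round of recommendations is a matching. We solve the case $c=1$ throughout the parameter range, and two new phenomena appear.

First, the two structures together can end the cold start far sooner than either one alone. In the original model, the better of the user-user and item-item cold start times is already best possible [2]. Now take $c=1$ and $\sqrt N$ types on each side. With only one structure present, no algorithm does noticeably better than chance for $N^{1/4-o(1)}$ steps. With both present, polylogarithmically many steps suffice.

Second, the cost of exploration cannot always be shared evenly. For some parameters, every algorithm with near-optimal average regret must give some users polynomially more bad recommendations than the average.

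The main difficulty in the lower bound is adaptivity. An algorithm that finds two items of the same type can use them as one item of double capacity, which helps it find more such pairs. We show that this feedback dies out below the cold start time. Above that time, our algorithm uses the same feedback to grow large supplies of equivalent items.

Online CF with limits on repeated recommendations is also studied in [3, 4, 5, 6, 7], none of which limits the audience of an item. Capacity and matching constraints appear in the low-rank bandit models of [8, 9]. There a good allocation can be repeated, so there is no continuing need to find new items. Giraud et al. [10] cap the number of queries per vertex when searching for edges in a two-community block model. Their regret is governed by the noise level, whereas ours is governed by the number of types.

Xu et al. [11] study offline recovery of both partitions from independently sampled ratings. With $N$ users, $N$ items and $q$ types on each side, they show that exact recovery needs order $q/\sqrt N$ ratings per user. They also suggest that an optimal method may have to use both partitions jointly. Our Lemma 4.4 follows that suggestion. It serves here only as a tool, and we include a short proof.

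Exploring only some item types through representatives is the idea of [1], and sharing this work within user types is from [2]. Proposition 5.5 is essentially the lower bound of those papers. Comparing two runs that agree until a first collision is a standard device in query lower bounds; see, for example, [12].

### 1.1 Outline

Section 2 gives the model and Section 3 summarizes the results. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 lists what remains open. Appendix A collects standard facts.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. Throughout,
$$r=\lceil C_0\log(NT)\rceil,$$
where $C_0$ is a sufficiently large absolute constant, and $N$ is sufficiently large. The symbols $\widetilde O$ and $\widetilde\Omega$ hide a fixed power of $r$.

An event holds *whp* if it fails with probability at most $(NT)^{-4}$. Each such claim below is a union bound over $(NT)^{O(1)}$ events of probability $e^{-\Omega(r)}$. For large $C_0$, the claims therefore hold whp simultaneously.

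## 2 Model

### 2.1 Problem setup

There are $N$ users and infinitely many items. At each time $t\in[T]$, the algorithm recommends an item $a_{u,t}$ to every user $u$ and then observes the ratings $L_{u,a_{u,t}}\in\{-1,+1\}$. Its choices depend on the parameters, on earlier time-steps, and on a random seed. As in [1], no user receives the same item twice. The new constraint is
$$|\{u:a_{u,t}=i\}|\le c\qquad\text{for every item $i$ and time $t$,}$$
where $c\in[N]$. Regret is the expected number of dislikes per user:
$$\mathrm{regret}(T)=\frac1N\,\mathbb E\sum_{t\le T}\sum_{u\le N}\mathbf 1[L_{u,a_{u,t}}=-1].$$
Let $\mathrm{regret}^*(T)$ be its infimum over algorithms. The *cold start time* is the least $T$ with $\mathrm{regret}^*(T)\le T/4$.

### 2.2 User preferences

Each user has a uniform type $\tau_U(u)\in[q_U]$, and each item has a uniform type $\tau_I(i)\in[q_I]$. The preference matrix $\Xi=(\xi_{k,j})$ has uniform $\pm1$ entries. All these variables are independent and hidden, and
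$$L_{u,i}=\xi_{\tau_U(u),\tau_I(i)}.$$
We assume $r\le q_U\le N$ and $q_I\ge r$.

### 2.3 Two extreme regimes

Following [1], *item structure only* means $q_U=N$. *User structure only* means that every item has its own independent column of preferences, which is the limit $q_I\to\infty$.

## 3 Main results

The bounds have a part that grows with the horizon,
$$\Psi(T)=1+\frac TN+\min\left\{\frac{q_UT}{N},\ \frac{\sqrt{q_Uq_I\,(T+q_U/c)}}{N}\right\},$$
and a start-up part, which lies between
$$t_-=\sqrt{\frac{q_U}{c}\min\Big\{\frac{q_I}N,1\Big\}}\qquad\text{and}\qquad t_+=\sqrt{q_U\min\Big\{\frac{q_I}N,\frac1c\Big\}}.$$
We write $f\approx g$ if the two sides agree within a factor $2^{O(\sqrt{\log N})}r^{O(1)}$, which is $(NT)^{o(1)}$.

Theorem 4.1 gives the upper bound $\min\{T,t_++\Psi(T)\}$ and Theorem 5.1 gives the lower bound $\min\{T,t_-+\Psi(T)\}$, both within such a factor.

### 3.1 One user at a time

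When $c=1$ we have $t_-=t_+$, so the two theorems match.

**Theorem 3.1 (Optimal regret at unit capacity).** *If $c=1$, then*
$$\mathrm{regret}^*(T)\approx\min\left\{T,\ \sqrt{\frac{q_U\min\{q_I,N\}}{N}}+\Psi(T)\right\}.$$
*In particular, if also $q_I\le N$, then*
$$\mathrm{regret}^*(T)\approx\min\left\{T,\ 1+\frac TN+\frac{\sqrt{q_Uq_I\,(T+N)}}{N}\right\}.\tag{1}$$

To obtain (1), note that $q_UT/N$ is smaller than $\sqrt{q_Uq_IT}/N$ only if $q_UT<q_I$, and then both are at most 1. For $c=N$, the same reasoning gives (1) with $T$ in place of $T+N$, which is the rate found in [2].

**Corollary 3.2 (Cold start).** *Let $c=1$, $q_U=N^\alpha$ and $q_I=N^\beta$, with $\alpha,\beta\in(0,1]$ fixed. The cold start time is*
$$N^{\max\{\alpha+\beta-1,\,0\}/2+o(1)},$$
*and it is polylogarithmic if $\alpha+\beta\le1$. With user structure only and $\alpha<1$, it is $N^{\alpha/2+o(1)}$.*

*Proof.* The lower bound is Theorem 5.1(b). For the upper bound, apply Theorem 4.1 with $T=\lceil(1+t_+)\log^CN\rceil$ for a large constant $C$. ∎

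The exponent is thus $\alpha/2$ or $\beta/2$ when one structure is present. When $\alpha,\beta<1$, having both gives a strictly smaller exponent.

### 3.2 General capacity

The bounds also match for every $c$ in both regimes of [1]. Up to the factor in $\approx$ and a minimum with $T$, the optimal regret is as follows.

| | Original model | Capacity $c$ |
|---|---|---|
| User structure only | $1+q_UT/N$ | $1+q_UT/N+\sqrt{q_U/c}$ |
| Item structure only | $1+T/N+\sqrt{q_IT/N}$ | $1+T/N+\sqrt{q_IT/N}+\sqrt{q_I/c}$ |

They match as well whenever $q_I\ge N$, or $q_Uq_I\le N$, or $c\ge q_U$. In the remaining cases only the start-up term is undetermined, and $t_+\le\sqrt c\,t_-$.

### 3.3 Who pays for exploration

Our algorithm may assign most of the exploration to a minority of users. Theorem 5.2 shows that unequal treatment can be necessary. For example, let $c=1$, $q_U=T=N^{0.8}$ and $q_I=N^{1.4}$. The optimal regret is $N^{0.5+o(1)}$. Under any algorithm attaining it, with probability at least $1/2$ some user dislikes $N^{0.7-o(1)}$ recommendations.

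## 4 Algorithm and analysis

### 4.1 Algorithm

We specify batches of user-item pairs. By Lemma A.3, a batch with at most $t$ pairs per user and $ct$ pairs per item can be served in $t$ steps. A user with nothing scheduled receives a *filler*, meaning a new item that is never used again. If some instruction cannot be carried out, everyone receives fillers from then on.

A *team* is a set of users known to have the same type. Any team of $n$ users can run the following routine on its own.

**Relay.** For $r$ steps, each member tries new items and keeps one that she likes. For the next $n-1$ steps, the kept items are passed cyclically around the team. Then the routine repeats.

By Lemma A.2, whp every search for a liked item succeeds. Each member then has at most
$$r(1+t/n)\tag{2}$$
dislikes in $t$ steps.

The algorithm has three steps.

**Step 1: form teams.** If $q_U>N/r$, make each user her own team and set $s=1$. Otherwise, find the partition of users by type using Lemma 4.3 or Lemma 4.4, whichever takes fewer steps. Its classes are the teams, and we set $s=N/(2q_U)$. In both cases there are at least $r$ teams, their sizes lie in $[s,4s]$ whp, and
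$$1/s\le rq_U/N.\tag{3}$$

Now put
$$W=T+\frac{N}{cs},\qquad \ell=\Big\lceil r+\sqrt{sq_IW/N}\Big\rceil.$$
If $T\le s+\ell$, every team runs Relay until the end. Otherwise continue to Step 2.

**Step 2: build stacks.** A *stack* is a set of items known to have the same type.

Group the teams into *regions*, closing a region once it has at least $cW$ users. The last region may be smaller. Let $h$ be the number of regions. Give each region $\ell$ stacks, each initially a single new item, so that there are $b=h\ell$ stacks. The target size of a stack is
$$k=z\lceil 8T/\ell\rceil,\qquad\text{where } z=\lceil5W/T\rceil.$$

Separately, order the teams by their smallest member and form $P=\lfloor\#\text{teams}/r\rfloor$ disjoint *panels* of $r$ consecutive teams. Put
$$M_x=4x(b+rq_I),\qquad w=\max\{b,\lceil M_k/P\rceil\}.$$
For $x=1,2,4,\dots$ with $x<k$, the following round takes every stack from size $x$ to size $2x$.

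1. Activate $P_x=\lceil M_x/w\rceil\le P$ panels. Divide $M_x$ new *candidate* items among them, at most $w$ per panel.
2. Assign each active panel one item from each stack, using the $x$ items of a stack as evenly as possible.
3. Each team of an active panel rates that panel's candidates and assigned items. It divides the work evenly among its members and reuses any ratings it already has. All other teams run Relay.
4. Add to each stack $x$ candidates whose $r$ ratings agree with their panel's ratings of that stack. Use no candidate twice.

Finally, trim each stack to $k$ items.

**Step 3: exploit.** Each team rates one item from each stack of its region, with the work spread evenly over members and over items.

Split the users of each region into $z$ sections of at most $cT$ users. Split each of the region's stacks into $z$ packets of $\lceil8T/\ell\rceil$ items, one packet per section. Each user is then served $T$ items from her section's packets in the stacks that she likes. Any item she has already rated is replaced by a filler.

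The algorithm stops at time $T$, wherever it is in this schedule.

**Theorem 4.1.** *The algorithm respects capacity $c$ and has*
$$\mathrm{regret}(T)=\widetilde O\big(t_++\Psi(T)\big).$$
*If $q_U>N/r$, the term $t_+$ can be omitted.*

### 4.2 Proof of Theorem 4.1

We bound the dislikes in the whole schedule, even if it runs past time $T$. We work on the whp events of Section 4.3 and Appendix A, whose failure adds at most 1 to the regret. The lemmas are proved in Section 4.3.

**Cost of Step 1.** If $q_U>N/r$, this step takes no time. Otherwise Lemma 4.3 takes $\widetilde O(1+\sqrt{q_U/c})$ steps. If $q_I\le N/r$, Lemma 4.4 takes $\widetilde O(1+\sqrt{q_Uq_I/N})$ steps. If $q_I>N/r$, then $1/c\le rq_I/N$, so Lemma 4.3 already meets that bound. In all cases the cost is $\widetilde O(1+t_+)$.

It remains to show that the rest of the algorithm costs
$$\widetilde O\big(1+T/N+\min\{T,\ell\}/s\big)\tag{4}$$
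per user. This suffices, because (3) gives
$$\frac Ts\le r\,\frac{q_UT}N,\qquad \frac\ell s\le r+1+r\,\frac{\sqrt{q_Uq_I(T+q_U/c)}}N .$$
If $T\le s+\ell$, then (4) follows from (2). So assume $T>s+\ell$, and put $\rho=1+T/N+\ell/s$.

**Sizes of the parameters.** A region has at most $cW+4s\le5cW$ users, so $z$ sections suffice. Also,
$$\max\Big\{1,\frac N{5cW}\Big\}\le h\le1+\frac N{cW}\le2s,\qquad \frac{40W}\ell\le k\le\frac{54W}\ell .$$
Together with $\ell^2\ge sq_IW/N$, these give
$$b\le2s\ell,\qquad b^2\ge\frac{sq_I}{5c},\qquad kb\le54(T+2N),\qquad kq_I\le\frac{54N\ell}{s}.\tag{5}$$
In particular, $M_k=\widetilde O(N\rho)$. Moreover $P\ge N/(8rs)$, and $\ell\le T\le W$ implies $q_I\le NT$.

**Length of a round.** In a round of Step 2, an active user rates at most $\lceil2w/s\rceil$ items and a candidate is rated $r$ times. A stack item is rated at most
$$r\lceil P_x/x\rceil\le r(5+4rq_I/w)$$
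times. By (5) and $w\ge b$, we have $q_I/(cw)\le5w/s$. Lemma A.3 therefore schedules the round in $\widetilde O(1+w/s)$ steps.

**Cost of Step 2.** Charge each active user one dislike for every step of the round. There are at most $\min\{N,4srP_x\}$ active users, and $P_xw\le2M_k$. Their total charge is
$$\widetilde O(N+P_xw)=\widetilde O(N\rho).$$
By (2), every other user has $\widetilde O(1+w/s^2)$ dislikes in the round, and
$$\frac w{s^2}\le\frac{2\ell}s+\frac{8rM_k}N+1=\widetilde O(\rho).$$
There are $O(\log(NT))$ rounds, and all of them succeed by Lemma 4.2.

**Cost of Step 3.** A region has at most $5cW/s$ teams. So when the teams rate the stacks, each item is used at most $\lceil 5cW/(sk)\rceil\le c\lceil\ell/s\rceil$ times. These ratings take $\lceil\ell/s\rceil$ steps.

The stacks have independent uniform types. By Lemmas A.1 and A.2, whp each user likes at least $\ell/8$ stacks of her region, and so has at least $T$ items available. Each item is offered to at most $cT$ users. The final batch therefore fits in $T$ steps.

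Every recommendation in this batch is liked, except for the fillers that replace repeats. Each repeat corresponds to an earlier rating that has already been charged. This proves (4). ∎

### 4.3 Lemmas used in the proof

**Lemma 4.2.** *Whp, every round of Step 2 can be completed and every stack contains items of a single type.*

*Proof.* We first check that every panel distinguishes every two item types. If the teams are the type classes, a panel consists of $r$ distinct rows chosen independently of $\Xi$. Two given columns agree on these rows with probability $2^{-r}$. If the teams are single users, the rows are independent and uniform, and given Lemma A.2 the probability is at most $(3/4)^r$. Since $q_I\le NT$, a union bound applies. Hence a candidate matches a stack exactly when their types agree.

By Lemma A.1, whp each stack shares its type with at most $2b/q_I+r$ other stacks. Also, whp each round has at least
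$$\frac{M_x}{2q_I}\ge x\Big(1+\frac{2b}{q_I}+r\Big)$$
candidates of that type. This is enough for all these stacks. ∎

**Lemma 4.3 (Direct comparison).** *If $q_U\le N/r$, the partition of users by type can be found whp in $\widetilde O(1+\sqrt{q_U/c})$ steps.*

*Proof.* Let $n=rq_U$. Split the users into a sequence of cohorts with sizes in $[n,2n)$. Whp every cohort contains every type.

For each two consecutive cohorts, split their union evenly into $g=\lceil\sqrt{n/c}\rceil$ groups. If there is only one cohort, split that one. For each pair of these groups, possibly equal, have all their members rate the same $r$ new items. Link two users if they agree on all $r$ items of such a test.

Given Lemma A.2, users of different types pass a test with probability at most $(3/4)^r$. So whp the connected components are exactly the type classes. Each user rates at most $2gr$ items, and each item has at most $2\lceil4n/g\rceil$ raters. Apply Lemma A.3. ∎

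**Lemma 4.4 (Joint clustering).** *If $q_U,q_I\le N/r$, the partition of users by type can be found whp in $\widetilde O(1+\sqrt{q_Uq_I/N})$ steps, even when $c=1$.*

*Proof.* Take $N$ new items, and let $A$ be the $N\times N$ matrix of their ratings. Put $s=N/(2q_U)$ and $s'=N/(2q_I)$. Whp the user classes have sizes in $[s,4s]$ and the item classes have sizes in $[s',4s']$. By Lemma A.2, rows of $A$ of different types then differ in at least $N/8$ places, and so do columns. Fix such an $A$.

Let $\theta=r+\sqrt{rN/(ss')}$, which is at most $N$. Sample each entry independently with probability $p=\theta/N$. Whp each row and column has at most $2\theta$ sampled entries, so the sample can be collected in $O(\theta)$ steps.

Call a pair of partitions *admissible* if it has at most $q_U$ user classes with sizes in $[s,4s]$, and at most $q_I$ item classes with sizes in $[s',4s']$. Output an admissible pair for which the sampled entries are constant on every block. The true pair qualifies, and we show that whp no other does.

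*Counting pairs.* Label each class with a most frequent true type in it. The *impurity* of a partition is the number of elements whose type differs from the label of their class. Let $d$ be the larger of the two impurities of a pair. Only the true pair has $d=0$.

Suppose that $y$ user types do not occur as labels. All users of these types contribute to the impurity, so $ys\le d$. At most $y$ classes repeat a label. Giving them the unused labels produces a labeling that determines the partition and differs from $\tau_U$ on at most $d+4sy\le5d$ users. The same holds for items. So at most $N^{20d}$ admissible pairs have a given value of $d$.

*Rejecting one pair.* Let $\Delta$ be the sum, over its blocks, of the number of entries with the minority sign. Then $\Delta$ is the Hamming distance from $A$ to the matrix of block majorities. Users in one class have the same row in that matrix, and at most one true type lies at distance less than $N/16$ from this row. The same holds for columns. Hence $\Delta\ge dN/16$.

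Consider a block with $a$ minority entries and $a'$ majority entries, so that $a'\ge ss'/2$. The probability that the sample misses one of the two signs is at most
$$1-(1-e^{-pa})(1-e^{-pa'})\le\exp\big(-\tfrac14\,pa\min\{1,pa'\}\big).$$
For $pa\le2$, this follows from $1-e^{-pa}\ge0.43\,pa$ and $1-e^{-pa'}\ge0.63\min\{1,pa'\}$. For $pa>2$, the left side is at most $2e^{-pa}\le e^{-pa/2}$.

Blocks are sampled independently, so the pair survives with probability at most
$$\exp\big(-\tfrac18\,p\Delta\min\{1,pss'\}\big)\le e^{-dr/128}.$$
Multiplying by $N^{20d}$ and summing over $d\ge1$ completes the proof. ∎

**Remark 4.1.** In this sample, a user shares an item with at most $\theta^2/q_U=\widetilde O(q_I/N+1/q_U)$ users of her own type in expectation. For $\alpha,\beta<1$ in Corollary 3.2, this tends to zero, as does the corresponding quantity for items. The cold start therefore ends when almost no user or item has been directly compared with a similar one.

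## 5 Limited capacity: lower bound

Put $H=\lceil3\sqrt{\log N}\rceil$ and $m=2^H$.

**Theorem 5.1.** *Every algorithm with capacity $c$ satisfies:*

*(a) $\mathrm{regret}(T)=\widetilde\Omega(\Psi(T))$.*

*(b) $\mathrm{regret}(T)\ge0.49\,t$ for every integer $t\le\min\{T,\ t_-/(m\sqrt{2r})\}$.*

**Theorem 5.2.** *Let $L\ge 1$ be an integer. Suppose that with probability at least $1/2$, no user dislikes more than $L$ of her $T$ recommendations. Then*
$$\mathrm{regret}(T)=\widetilde\Omega\Big(\frac{q_U}N\min\Big\{T,\frac{q_I}{cL}\Big\}\Big).$$

### 5.1 Proof strategy

The first use of an entry of $\Xi$ is a fair coin toss. To beat chance, an algorithm must make two recommendations land on the same entry. For a given user or item, achieving this for the first time amounts to guessing its type. Lemma 5.4 bounds the chance of success by the number of guesses.

An item gets few guesses, because every user type has few members. A user could get many guesses if the algorithm collected many items of one type. For part (b), we rule this out by following how clusters of items merge.

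### 5.2 Fresh recommendations and collisions

Write $R=\mathrm{regret}(T)$. The first recommendations are blind, so $R\ge1/2$.

Consider the first $t\le T$ steps. A *slot* is a pair (time, user), and slots are ordered lexicographically. The *cell* of a slot is the position in $\Xi$ that determines its rating. Rows and columns below are those of $\Xi$. A slot is *fresh* if no earlier slot has the same cell. Define:

- $K$, the number of fresh slots;
- $F\le t$, the largest number of fresh slots belonging to one user;
- $S$, the number of distinct items used.

We may generate the ratings by attaching an independent fair coin to every slot. A fresh slot takes its own coin, and any other slot copies the rating already in its cell. A run is then a deterministic function of the types, the coins and the seed. Without loss of generality, the algorithm obeys both constraints on every feedback sequence, including those of probability zero.

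**Lemma 5.3.** *$\mathbb EK\le2NR$ and $\mathbb ES\le5NR$.*

*Proof.* Whether a slot is fresh does not depend on its coin, which gives the first bound.

For the second, condition on a matrix $\Xi$ satisfying Lemma A.2. A new item has a uniform type, so its first rating is a dislike with probability at least $1/4$. Thus $\mathbb ES\le4NR+1\le5NR$. ∎

Let $\bar n=2N/q_U+r$, so that $\bar n\le2rN/q_U$. Let $\mathcal N$ be the whp event that every user type has at most $\bar n$ users. It depends only on $\tau_U$.

An item *collides* if one of its slots shares a cell with a slot of another item. Item $i$ *meets* type $j$ at the first slot by which some row contains both a slot of $i$ and a slot of another item of type $j$. Thus $i$ collides exactly when it meets its own type. Let $G_i$ be the number of types that $i$ meets up to and including its first collision, or by the end of the run if it never collides.

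Define collisions and $G_u$ for users in the same way, with rows and columns exchanged. Let $X_I$ and $X_U$ be the numbers of items and users that collide.

**Lemma 5.4 (Guessing a type).** *For every item $i$ and user $u$,*
$$\mathbb P[i\text{ collides}\mid\tau_U]\le\frac2{q_I}\,\mathbb E[G_i\mid\tau_U],\qquad \mathbb P[u\text{ collides}]\le\frac2{q_U}\,\mathbb EG_u.$$

*Proof.* Condition on everything except $\tau_I(i)$. Consider the *private run*, in which $i$ has an extra type shared with no other item. Let $j_1,\dots,j_f$ be the types that $i$ meets in this run, in order, with ties broken arbitrarily.

If $\tau_I(i)$ is not on this list, the real and private runs coincide. Then $i$ does not collide and $G_i=f$.

If $\tau_I(i)=j_a$, the two runs make the same recommendations up to and including the slot at which $j_a$ is met. Then $i$ collides and $G_i\ge a$.

So the collision probability is $f/q_I$, while the mean of $G_i$ is at least $f/2$. The proof for users is identical. ∎

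Every row that an item visits before its first collision contains a fresh slot of that item. The colliding slot adds at most one more row. On $\mathcal N$, at most $\bar nF$ cells of any row are used. Hence $\sum_iG_i\le\bar nF(K+S)$ on $\mathcal N$, and
$$\mathbb E[X_I\mathbf 1_{\mathcal N}]\le\frac{2\bar n}{q_I}\,\mathbb E[F(K+S)].\tag{6}$$

Lemmas 5.3 and 5.4 and inequality (6) also hold, with the same proofs, for a run that is halted between time-steps by a rule depending on the feedback.

### 5.3 Proof of Theorems 5.1(a) and 5.2

The first bound does not use the capacity constraint. We include its short proof so that it applies under our assumptions.

**Proposition 5.5 (cf. [1, 2]).**
$$R=\widetilde\Omega\Big(1+\frac TN+\min\Big\{\frac{q_UT}N,\frac{\sqrt{q_Uq_IT}}N\Big\}\Big).$$

*Proof.* Take $t=T$. Since $S\ge T$, Lemma 5.3 gives $R\ge T/(5N)$.

The item types, listed in order of first use, are independent and uniform. So whp, for every $n\le NT$, no type occurs more than $2n/q_I+r+1$ times among the first $n$ items. On this event and $\mathcal N$, a cell holds at most $\bar n(2S/q_I+r+1)$ slots.

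By Markov's inequality, with positive probability we also have $K\le8NR$ and $S\le20NR$. The $NT$ slots lie in $K$ cells, so
$$T\le8R\,\bar n\,(40NR/q_I+r+1).$$
Solving for $R$ proves the claim. ∎

Now we use the capacity constraint. A colliding item has at most $ct$ slots. On $\mathcal N$, each cell used by a non-colliding item holds at most $\bar n$ slots. So a complete run of $t$ steps satisfies
$$Nt\le\bar nK+ctX_I\qquad\text{on }\mathcal N.$$
If the run is complete and $\mathcal N$ holds with probability at least $1/3$, then Lemma 5.3 and (6) give
$$\frac{Nt}3\le2\bar nNR+\frac{2ct\bar n}{q_I}\,\mathbb E[F(K+S)].\tag{7}$$

*Proof of Theorem 5.1(a).* Take $t=\min\{T,\lfloor\sqrt{q_I/c}\rfloor\}$. Since $\mathbb E[F(K+S)]\le7tNR$, inequality (7) gives $t\le48\bar nR$. Together with $R\ge1/2$, which covers the case $t=0$, this yields
$$R=\widetilde\Omega\Big(\min\Big\{\frac{q_UT}N,\ \frac{\sqrt{q_Uq_I\cdot q_U/c}}N\Big\}\Big).$$
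Adding this to Proposition 5.5 gives $R=\widetilde\Omega(\Psi(T))$. ∎

*Proof of Theorem 5.2.* Take $t=T$, and halt the run after the first step at which some user has more than $L$ dislikes. With probability at least $1/3$, the run is complete and $\mathcal N$ holds.

No user has more than $L+1$ dislikes in the halted run. A user's fresh slots receive independent fair coins, so whp $F\le4(L+1)+r$. Since always $F(K+S)\le2NT^2$, we get $\mathbb E[F(K+S)]=\widetilde O(LNR)$. Now (7) becomes
$$1=\widetilde O\Big(\bar nR\Big(\frac1T+\frac{cL}{q_I}\Big)\Big),$$
which is the claim. ∎

### 5.4 Proof of Theorem 5.1(b)

The hypothesis on $t$ gives $t\le\sqrt N$ and
$$\varepsilon:=ct^2\max\Big\{\frac1{q_U},\frac{\bar n}{q_I}\Big\}\le\frac{2rt^2}{t_-^2}\le\frac1{m^2}.$$

We organize the items into *clusters*. When an item is first used, it forms a cluster of height 0. Whenever a slot lands in a cell already used by a different cluster, the two clusters merge. The height of the new cluster is one more than the larger of their heights. A cluster of height $g$ has at most $2^g$ items, all of the same type.

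Both lemmas below use a private run for a finite set $A$ of items. Condition on $\tau_U\in\mathcal N$, the coins, the seed and the types of all items outside $A$. Condition also on the items of $A$ having a common type $j$, which is then uniform on $[q_I]$. In the private run, all items of $A$ instead share one extra type.

Let $J_A$ be the set of types of outside items that, in the private run, have a slot in a row visited by $A$. The set $A$ has at most $|A|ct$ slots, and each row has at most $\bar nt$ slots. Therefore
$$|J_A|\le|A|\,\varepsilon q_I.\tag{8}$$
The real and private runs make the same recommendations up to and including the first slot at which $A$ shares a cell with an outside item. Such a slot exists if and only if $j\in J_A$.

**Lemma 5.6 (Clusters stay small).** *Given $\mathcal N$, with probability at least $1-N^{-7}$ every cluster has at most $m$ items.*

*Proof.* Let $Y_g$ be the number of clusters of height $g$ that are ever formed. Fix $A$ with $|A|\le2^g$, condition as above, and put $\varphi=|J_A|/q_I$.

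If $A$ is not formed with height $g$ in the private run, then it is not formed with height $g$ in the real run either.

Otherwise, for each $j\notin J_A$, the real run forms $A$ with height $g$ and never merges it further. Let $x$ be the probability that the real run forms $A$ with height $g$ and then merges it. We have $x\le\varphi$, and the total probability of forming it is at least $x+1-\varphi$. Since $x\le\varphi(x+1-\varphi)$, inequality (8) gives, in both cases,
$$\mathbb P[A\text{ is formed with height }g\text{ and then merged}]\le2^g\varepsilon\ \mathbb P[A\text{ is formed with height }g].$$

Every cluster of height $g+1$ uses up a cluster of height $g$. Summing over $A$ therefore gives
$$\mathbb E[Y_{g+1}\mid\mathcal N]\le2^g\varepsilon\,\mathbb E[Y_g\mid\mathcal N].$$
For $g<H$ we have $2^g\varepsilon\le2^{-H}$. Since $Y_0\le Nt$,
$$\mathbb E[Y_H\mid\mathcal N]\le Nt\,2^{-H^2}\le N^{-7}.$$
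If $Y_H=0$, every cluster has height less than $H$, and hence at most $m$ items. ∎

**Lemma 5.7 (Columns stay balanced).** *Let $\Pi$ be the number of ordered pairs of slots that lie in the same column. Then*
$$\mathbb E\,\Pi\le Nt\Big(mct+\frac{2Nt}{q_I}\Big)+1.$$

*Proof.* Fix $A$ with $|A|\le m$ and condition as above. The set $A$ is a cluster at the end of the real run exactly when it is one at the end of the private run and $j\notin J_A$.

Given this event, the recommendations do not depend on $j$. By (8), $j$ is uniform on at least $q_I/2$ values. So column $j$ contains on average at most $2Nt/q_I$ slots of items outside $A$. It also contains at most $mct$ slots of items in $A$.

Multiply by the number of slots of $A$ and sum over $A$. The final clusters partition the $Nt$ slots, so this gives the first term. If $\mathcal N$ fails or some cluster has more than $m$ items, use $\Pi\le(Nt)^2\le N^3$. By Lemma 5.6, these cases contribute at most 1. ∎

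We can now finish the proof. Each type that a user meets comes from a pair of slots in the same column, so $\sum_uG_u\le\Pi$. Lemmas 5.4 and 5.7 give
$$\mathbb EX_U\le N\Big(\frac{2mct^2}{q_U}+\frac{4Nt^2}{q_Uq_I}\Big)+1\le N(2m\varepsilon+2\varepsilon)+1=O(N/m).$$
Inequality (6), with $F\le t$ and $K+S\le2Nt$, gives
$$c\,\mathbb E[X_I\mathbf 1_{\mathcal N}]\le4\varepsilon N.$$

A slot that is not fresh shares its cell with an earlier slot. No user-item pair is repeated, so either its user or its item collides. Thus
$$Nt-K\le tX_U+ctX_I.$$
Using this on $\mathcal N$, and $Nt-K\le Nt$ otherwise, we get $\mathbb EK\ge(1-O(1/m))Nt$. For large $N$, Lemma 5.3 now gives $R\ge0.49\,t$. ∎

## 6 Discussion

We have determined, up to subpolynomial factors, the regret of online CF when users and items are equally limited in each time-step. Three questions remain open.

The first is computational. The search in Lemma 4.4 takes exponential time, while every other part of the algorithm runs in polynomial time. Using only Lemma 4.3, or using single-user teams, gives a polynomial-time cold start of $\widetilde O(\sqrt{\min\{q_U,q_I\}})$ when $c=1$ and $\alpha,\beta<1$. We do not know whether the optimal cold start can be reached efficiently.

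The second concerns intermediate capacities. Outside the cases listed in Section 3.2, the start-up cost is only known to lie between $t_-$ and $t_+$. Our lower bound treats every collision as potentially useful, even when the algorithm cannot detect it, and it may be loose for that reason.

The third is the factor $2^{O(\sqrt{\log N})}$ in Theorem 5.1(b). It arises because an adaptive algorithm can concentrate its effort on the few clusters that happened to grow. We have not determined whether this effect actually shortens the cold start by more than a polylogarithmic factor.

## Appendix A: Concentration and scheduling

**Lemma A.1 (Chernoff bounds).** *If $X$ is binomial with mean $\mu$, then*
$$\mathbb P[X\le\mu/2]\le e^{-\mu/8},\qquad\mathbb P[X\ge2\mu]\le e^{-\mu/3},\qquad\mathbb P[X\ge2\mu+r]\le e^{-r/3}.$$

**Lemma A.2.** *Whp, each sign fills at least a quarter of every row of $\Xi$, and any two rows differ in at least a quarter of their entries. If $q_I\le NT$, then whp any two columns also differ in at least a quarter of their entries.*

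*Proof.* Each count is binomial with success probability $1/2$ and at least $r$ trials. Apply Lemma A.1 and a union bound. ∎

**Lemma A.3.** *A set of user-item pairs with at most $t$ pairs per user and $ct$ pairs per item can be served in $t$ steps at capacity $c$.*

*Proof.* View the pairs as the edges of a bipartite graph, and split each item into $c$ vertices of degree at most $t$. By König's edge-colouring theorem, the edges of a bipartite graph of maximum degree at most $t$ split into $t$ matchings. Serve one matching per step. ∎
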